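\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\good}{\mathcal{E}}
\newcommand{\ts}{\theta^\star}
\newcommand{\tb}{\bar\theta}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Lt}[1]{\lVert #1\rVert_{L^2}}
\newcommand{\op}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
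\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dv}{div}

\title{The Optimal Merge of Fine-Tuned Models\\ and the Exact Price of Composition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fine-tuned models are merged by many competing operators, often aided by curvature statistics and merge-aware penalties. We determine the best such pipeline in a high-dimensional Bayesian model of fine-tuning with elliptical inputs, arbitrary task covariances and smooth losses. Each task may train in any way and release any $o(d^2)$ bits, where $d$ is the input dimension, and the merge operator is unrestricted. One explicit pipeline is asymptotically optimal among all of these, with the exact constant and for all quadratic risks at once. It fine-tunes under the base-curvature penalty and combines the task vectors with weights read off their own norms. This holds for every convex loss, and for non-convex losses on average over the strength of pre-training. For isotropic tasks the optimal operator is task arithmetic, and its error $e$ is fixed by the errors $e_k$ of the experts through $1/e-1=\sum_k(1/e_k-1)$. We deduce a necessary and sufficient condition for equally correlated tasks to be composable by any method, and we show that the curvature-guided penalty can beat the isotropic one by an unbounded factor. The scale $d^2$ is sharp.
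\end{abstract}

\section{Introduction}\label{sec:intro}

Let $K$ tasks be fine-tuned separately from one pre-trained model $\theta_0$, with resulting task vectors $\tau_1,\dots,\tau_K$. Merging aims to turn them into a single model without revisiting the data. One may add the vectors \cite{ilharco}, weight them by a curvature statistic \cite{matena,daheim,jin}, or sparsify them first \cite{ties,dare}. One may also change the fine-tuning so that the vectors interfere less \cite{porrello,source}.

Theory has mostly examined these choices one at a time. Moayedikia \cite{source} bounds the excess loss of a linear merge by a curvature-weighted interference functional, and shows that a penalty in the base curvature metric keeps the functional small. That analysis leaves a first-order term uncontrolled, so it does not deliver composability. It also leaves open whether the curvature-guided penalty is better than an isotropic one. Behind these gaps lie two larger questions. First, what is the best way to train and merge, over all training rules, all side information of realistic size and all operators? Second, how much does that best method lose, and when does it retain the performance of every expert?

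We answer both questions in a high-dimensional teacher model. We give an explicit merge $\tb$ and prove that the risk of every scheme using $o(d^2)$ bits per task is asymptotically a fixed floor plus its squared distance from $\tb$ (Theorems~\ref{thm:general} and~\ref{thm:blocks}). Thus $\tb$ is optimal and essentially unique. For isotropic tasks it is task arithmetic with explicit coefficients, and its error obeys a law that does not depend on the loss (Theorem~\ref{thm:harmonic}). For equally correlated tasks we find the exact boundary of composability (Theorem~\ref{thm:threshold}). On the training side, the curvature-guided penalty is optimal, and with the operator $\tb$ it gives composability by construction when the tasks share a target (Corollary~\ref{cor:training}). Isotropically penalized experts can be worse by any factor, however they are merged (Proposition~\ref{prop:isotropic}).

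Precision-weighted combination rules are old \cite{tresp}, and the algebraic form of $\tb$ is not our contribution. The new statement is the converse: no nonlinear operator, optimizer statistic or training rule improves on it until the side information has the size of a full Hessian. To our knowledge, earlier lower bounds at this scale determine the error only up to constant factors, and earlier exact formulas concern particular operators. All our results are statements about the model of Section~\ref{sec:setting}.

Section~\ref{sec:optimal} states the optimality theorems, Section~\ref{sec:isotropic} treats isotropic tasks, and Section~\ref{sec:training} treats training. Section~\ref{sec:example} works out an example and Section~\ref{sec:related} discusses earlier work. The proofs are in the appendix.

\paragraph{Notation.} $\norm{\cdot}$ is the Euclidean, Frobenius or Hilbert--Schmidt norm, and $\Lt{x}=(\E\norm{x}^2)^{1/2}$. We write $P_S$ for the orthogonal projection onto a subspace $S$ and $\preceq$ for the Loewner order. The letter $C$ and the symbol $\lesssim$ stand for constants that depend only on the parameters $\Lambda$ and $p$ below.

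\section{Setting and Assumptions}\label{sec:setting}

The parameter is a matrix $\theta\in\R^{d\times p}$, with $d$ large and $p$ fixed. The case $p=1$ covers fine-tuning a linearized model on $d$ features. Larger $p$ covers multiclass models and networks whose first layer has $p$ trainable units.

\begin{assumption}[Base model]\label{ass:prior}
The target is $\ts=\theta_0+S_0^{-1/2}Z$, where $S_0\succ0$ and $Z$ has independent standard Gaussian entries.
\end{assumption}

Here $S_0$ is the base curvature, read as the precision left by pre-training, as in \cite{kirkpatrick,daheim}.

\begin{assumption}[Task data]\label{ass:data}
The datasets $D_k=(X_k,y_k)$ are conditionally independent given $\ts$. The inputs are $X_k=G_k\Sigma_k^{1/2}$, where $\Sigma_k\succeq0$ is fixed, $G_k\in\R^{n_k\times d}$ is independent of $\ts$, and $G_kU$ has the law of $G_k$ for every orthogonal $U$. Given $(X_k,\ts)$, the labels have density $\exp(-\ell_k(y_k,X_k\ts))$ with respect to a fixed measure.
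\end{assumption}

The training loss is $\loss_k(\theta)=\ell_k(y_k,X_k\theta)$. Sample sizes, losses and covariances may differ between tasks, and the covariances need not commute. The substitution $\theta\mapsto S_0^{1/2}\theta$ preserves the form of Assumption~\ref{ass:data}, by polar decomposition. \emph{We therefore use base coordinates, in which $S_0=I$}, unless stated otherwise.

\begin{assumption}[Smoothness]\label{ass:smooth}
Each $\loss_k$ is twice continuously differentiable, and almost surely $\sup_\theta\op{\nabla^2\loss_k(\theta)}\le\Lambda-1$.
\end{assumption}

This is a two-sided form of the curvature domination condition of \cite{source}. Convexity is not assumed. For an example, take $n_k=O(d)$, $\op{\Sigma_k}\le1$, and $G_k$ with independent $N(0,1/d)$ entries, conditioned on $\op{G_k}=O(1)$. That event is rotation invariant and fails with exponentially small probability. The assumption then holds for least squares and for logistic and softmax regression. It also holds for the cross-entropy of logits $f_k(\theta^\top x)$, where $f_k$ is any fixed head with bounded continuous first and second derivatives.

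\begin{definition}[Merging scheme]
In a \emph{$B$-bit scheme}, task $k$ releases a function $M_k$ of $D_k$ taking at most $2^B$ values, and the output is any square-integrable function $v(M_1,\dots,M_K)$. These functions may depend on $\theta_0$, on all the $\Sigma_k$ and $\ell_k$, on the input laws, and on independent randomness.
\end{definition}

Running time is unrestricted. A floating-point checkpoint with its Adam state has $B=O(d)$, and a rank-$r$ curvature factor has $B=O(rd)$. The range $B=o(d^2)$ thus contains every single-task training procedure, together with any $o(d)$ checkpoints, gradients or curvature directions.

\section{The Optimal Merge}\label{sec:optimal}

Let $J_k(\theta)=\loss_k(\theta)+\frac12\norm{\theta-\theta_0}^2$. In the original coordinates this is the curvature-guided objective of \cite{source}. The \emph{expert} $\hat\theta_k=\theta_0+\tau_k$ is the mean of the density proportional to $e^{-J_k}$, that is, $\E[\ts\mid D_k]$. For a quadratic loss it is the minimizer of $J_k$.

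Fix a resolution $\gamma\in(0,1]$. Group the eigenvectors of $\Sigma_k$ according to the interval $[(1+\gamma)^i,(1+\gamma)^{i+1})$, $i\in\mathbb Z$, that contains their eigenvalue, with the kernel as a separate group. The spans of the nonempty groups are the \emph{bins}, with projections $P_{kj}$ and dimensions $d_{kj}$. For $\gamma=0$ the bins are the eigenspaces. Put $c_0=1/(32\Lambda p)$ and
\begin{equation}\label{eq:precision}
C_{kj}=\max\Bigl\{I_p-\frac{\tau_k^\top P_{kj}\tau_k}{d_{kj}},\;c_0\Bigr\},
\qquad
\A_k\theta=\sum_jP_{kj}\,\theta\,C_{kj}^{-1},
\end{equation}
where the maximum acts on eigenvalues. Each $\A_k$ is a symmetric operator on $\R^{d\times p}$ with $I\preceq\A_k\preceq c_0^{-1}I$. The merge is
\begin{equation}\label{eq:merge}
\tb=\theta_0+\A^{-1}\sum_{k=1}^K\A_k\tau_k,
\qquad
\A=I+\sum_{k=1}^K(\A_k-I).
\end{equation}
It depends on the data only through the task vectors.

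We measure performance on $\Phi\ts$, where $\Phi$ is any linear map with $\op{\Phi}\le1$. For least squares, $\Phi=\Sigma_k^{1/2}$ gives the excess test loss of task $k$ up to scale. Let $\Delta(B)$ be the supremum of
\begin{equation}\label{eq:defect}
\Bigl|\;\Lt{v-\Phi\ts}-\Bigl(\underbrace{\E\tr(\Phi\A^{-1}\Phi^\top)}_{\text{floor}}+\underbrace{\Lt{v-\Phi\tb}^2}_{\text{distance from }\tb}\Bigr)^{1/2}\Bigr|
\end{equation}
over all such $\Phi$, and over $v=\Phi\tb$ and all outputs $v$ of $B$-bit schemes. Squared errors are of order $d$. So $\Delta(B)^2=o(d)$ means that $\tb$ asymptotically attains the floor, that no $B$-bit scheme goes below it, and that every scheme attaining it agrees with $\tb$.

The theorem involves the sensitivity of a single task to a weak extra observation. With $g$ an independent standard Gaussian matrix, set
\[
\mathrm{mmse}_k(t)=\Lt{\ts-\E[\ts\mid D_k,\sqrt t\,\ts+g]}^2,
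\qquad
\omega_k(t)=\frac{\mathrm{mmse}_k(0)-\mathrm{mmse}_k(t)}{d}.
\]

\begin{theorem}[Optimality of the merge]\label{thm:general}
Let Assumptions~\ref{ass:prior}--\ref{ass:smooth} hold, and let $\chi\ge1$ bound the ratio of any two positive eigenvalues of each $\Sigma_k$. Put $\beta=(1+\sqrt B)/d$. For every resolution $\gamma\in(0,1]$,
\begin{equation}\label{eq:general}
\frac{\Delta(B)^2}{d}\le CK^4\Bigl(\gamma+\max_k\omega_k(3\gamma)+(1+\log\chi)\,\gamma^{-3/2}\beta^{1/2}\Bigr).
\end{equation}
\end{theorem}

\begin{proposition}[The sensitivity is small]\label{prop:sensitivity}
\begin{itemize}
\item[(a)] If $\loss_k$ is convex, then $\omega_k(\gamma)\le p\gamma$.
\item[(b)] Let $\loss_k$ be arbitrary. Extend pre-training by a public observation $\sqrt t\,\ts+g_0$, with $g_0$ independent standard Gaussian. Let $\omega_k^{(t)}$ be the sensitivity of the resulting conditional model, in its own base coordinates. Then $\int_0^1\E\,\omega^{(t)}_k(\gamma)\,dt\le4p\gamma$.
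\end{itemize}
\end{proposition}

For convex losses and $\beta\le1$, the choice $\gamma=\beta^{1/5}$ gives
\[
\Delta(B)^2/d\le CK^4(1+\log\chi)\,\beta^{1/5}.
\]
With $K$ and $\chi$ fixed, this tends to zero whenever $B=o(d^2)$. For non-convex losses the same bound, with $K^5$ in place of $K^4$, holds on average over the pre-training in (b).

When the covariances have few distinct eigenvalues we obtain a sharper rate and a description of the whole posterior. Let $R_k=\E[(\ts-\hat\theta_k)(\ts-\hat\theta_k)^\top\mid D_k]$, with eigenvalues $\sigma_1(R_k)\ge\dots\ge\sigma_d(R_k)$, and put
\[
\kappa_k(q)=q+\E\sum_{i\le q}\sigma_i(R_k),
\qquad
\delta_k(B)=\sum_j\kappa_k\bigl(\min\{d_{kj},\,1+\lfloor B/d_{kj}\rfloor\}\bigr).
\]

\begin{theorem}[What a merger can know]\label{thm:blocks}
Let Assumptions~\ref{ass:prior}--\ref{ass:smooth} hold and take $\gamma=0$. For every $B$-bit scheme there is, on an extension of the probability space, a standard Gaussian matrix $g$ independent of $(M_k,\tau_k)_{k\le K}$ such that
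\[
\Lt{\ts-\tb-\A^{-1/2}g}^2\le C\sum_{k=1}^K\bigl(\delta_k(B)+K\delta_k(0)\bigr).
\]
The right side also bounds $\Delta(B)^2$. If the losses are convex and each $\Sigma_k$ is a multiple of $I$, it is at most $C(K^2+KB/d)$.
\end{theorem}

In a bin of dimension $n$, then, $B$ arbitrary bits are worth at most a constant times the posterior variance in $1+B/n$ principal directions.

The proof studies the residual $r_k=\nabla J_k(\ts)-\A_k(\ts-\hat\theta_k)$. It is typically of order $\sqrt d$, and joint training exploits it. A task could report it in $O(d\log d)$ bits if it knew $\ts$. But the task knows only a distribution of candidates, and their residuals point in many different directions. An entropy inequality on the orthogonal group shows that a short message cannot describe them all. Hence $r_k$ has small conditional mean given $\ts$ and the message. This forces the posterior given all the messages to have nearly the score of a Gaussian.

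\begin{remark}[Merging with validation data]\label{rem:validation}
In Theorem~\ref{thm:blocks}, suppose the merger also holds a conditionally independent dataset with a smooth convex negative log-likelihood $\loss_0$. Its posterior is then within the same mean squared Wasserstein distance of the density proportional to $\exp(-\loss_0(\theta)-\frac12\ip{\theta-\tb}{\A(\theta-\tb)})$, when the task vectors are counted among the messages. So it is optimal to merge by \eqref{eq:merge} and then fine-tune with the penalty $\A$.
\end{remark}

\section{Characterization in the Isotropic Regime}\label{sec:isotropic}

Throughout this section the losses are convex and each $\Sigma_k$ is a multiple of $I$, which means that the input covariance is proportional to the base curvature. We divide squared errors by $d$, so the base model has error $1$.

\begin{theorem}[Task arithmetic is optimal]\label{thm:harmonic}
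Let $p=1$ and $e_k=\max\{1-\norm{\tau_k}^2/d,\,c_0\}$. Then $e_k$ is the error of expert $k$, in the sense that $\E(\norm{\hat\theta_k-\ts}^2/d-e_k)^2\le C/d$, and
\begin{equation}\label{eq:harmonic}
\tb=\theta_0+\sum_{k=1}^K\frac{\bar e}{e_k}\,\tau_k,
\qquad\text{where}\qquad
\frac1{\bar e}-1=\sum_{k=1}^K\Bigl(\frac1{e_k}-1\Bigr).
\end{equation}
With $\zeta=C(K^2/d+KB/d^2)^{1/2}$, the output $v$ of every $B$-bit scheme satisfies
\[
\frac{\Lt{\tb-\ts}}{\sqrt d}-\zeta\;\le\;(\E\,\bar e)^{1/2}\;\le\;\frac{\Lt{v-\ts}}{\sqrt d}+\zeta .
\]
\end{theorem}

The loss, the sample size and the Hessian spectrum of a task enter \eqref{eq:harmonic} only through the length of its task vector.

Next let the tasks conflict. Fix $K\ge2$ and $\rho\in(0,1]$. Task $k$ has its own target $v_k^\star=v_0+Za_k\in\R^d$, where $Z\in\R^{d\times K}$ is standard Gaussian and $a_1,\dots,a_K$ are unit vectors with pairwise inner product $\rho$. All tasks use the same input law and label model. The experts are $v_0+t_k=\E[v_k^\star\mid D_k]$. We let $d\to\infty$ with $\Lambda$ fixed and assume $\norm{t_k}^2/d\to1-e$ in probability for some $e<1$, so that each expert has limiting error $e$. Adapting \cite{source}, we call the tasks \emph{$\varepsilon$-composable} if some sequence of $o(d^2)$-bit schemes outputs a single model $v\in\R^d$ with $\limsup_d\max_k\Lt{v-v_k^\star}^2/d\le e+\varepsilon$.

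\begin{theorem}[Exact boundary of composability]\label{thm:threshold}
Put $b=1+(K-1)\rho$ and
\[
\lambda=\frac{b}{K\,(e+b(1-e))},\qquad e^\star=1-\lambda b(1-e).
\]
The tasks are $\varepsilon$-composable if and only if $e^\star\le e+\varepsilon$. Task arithmetic, $v=v_0+\lambda\sum_kt_k$, has limiting error $e^\star$ on every task. In particular, merging without loss is possible if and only if
\[
e\;\ge\;\frac{(1-\rho)\,(1+(K-1)\rho)}{K\rho}.
\]
\end{theorem}

The criterion of \cite{source} tests a given linear merge of given task vectors. This one ranges over all training rules and operators. It also shows that, for $\rho<1$, sufficiently accurate experts cannot be merged without loss.

\section{Merge-Aware Training}\label{sec:training}

We return to general covariances and losses.

\begin{corollary}[Optimal training and composability]\label{cor:training}
For every $\Phi$ with $\op\Phi\le1$:
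\begin{itemize}
\item[(a)] the output $v$ of any $B$-bit scheme, whatever training rule it uses, satisfies
\[\Lt{\Phi\tb-\Phi\ts}\le\Lt{v-\Phi\ts}+2\Delta(B);\]
\item[(b)] for every $k$, with $\Delta_k$ denoting $\Delta$ for the collection consisting of task $k$ alone,
\[\Lt{\Phi\tb-\Phi\ts}\le\Lt{\Phi\hat\theta_k-\Phi\ts}+\Delta(0)+\Delta_k(0).\]
\end{itemize}
\end{corollary}

\begin{proof}
Part (a) follows from \eqref{eq:defect}, applied to $v$ and to $\Phi\tb$. For the collection $\{k\}$, the merge is $\hat\theta_k$ and the floor is $\E\tr(\Phi\A_k^{-1}\Phi^\top)$. Since $\A\succeq\A_k$, part (b) follows.
\end{proof}

By (a), a task gains nothing from knowing the number of its siblings or their covariances. It should train exactly as it would for its own sake. By (b), the merged model is asymptotically at least as good as each expert on that expert's task. The metric of the penalty does matter, and the next result settles the comparison left open in \cite{source}.

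\begin{proposition}[The isotropic penalty can lose by any factor]\label{prop:isotropic}
Fix $K$ and $\varepsilon>0$. There are least-squares tasks with isotropic inputs in the original coordinates, and a base curvature $S_0$, with the following properties as $d\to\infty$ through multiples of $4$. In those coordinates, $\tb$ has mean squared error at most $(\varepsilon+o(1))d$. Every function of $K$ experts trained with isotropic penalties of any fixed strengths has mean squared error at least $(1-o(1))\,d/(4+16K)$.
\end{proposition}

\section{A Worked Example}\label{sec:example}

Take $p=1$ and two least-squares tasks with unit noise and $X_k^\top X_k=hP_k$, where $P_1,P_2$ are independent uniformly random projections of rank $d/2$. Table~\ref{tab:example} lists the limiting errors, which are derived in Appendix~\ref{app:examples}. For large $h$ the pooled data nearly determine the target. Yet every scheme with $o(d^2)$ bits leaves a third of the initial error.

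\begin{table}[ht]
\centering
\caption{Limiting mean squared error divided by $d$.}\label{tab:example}
\begin{tabular}{lcc}
\toprule
Method & Error & Limit as $h\to\infty$\\
\midrule
One expert & $(2+h)/(2+2h)$ & $1/2$\\
Best scheme with $o(d^2)$ bits & $(2+h)/(2+3h)$ & $1/3$\\
Joint training & $(1+2h)^{-1/2}$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

The restriction $B=o(d^2)$ is sharp. For fixed $h$, a scheme with $O(d^2\log(2/\varepsilon))$ bits comes within $\varepsilon$ of joint training.

The example also separates \eqref{eq:merge} from the usual curvature weighting \cite{daheim}. Replacing each Hessian by its mean $hI/2$ gives a task the precision $1+h/2$. The optimal precision is $(2+2h)/(2+h)$, the \emph{harmonic} mean of the eigenvalues of $I+hP_k$. As $h\to\infty$ the two rules use the coefficients $1/2$ and $2/3$, with errors $3/8$ and $1/3$.

\section{Related Work}\label{sec:related}

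Task arithmetic \cite{ilharco}, Fisher averaging \cite{matena}, TIES \cite{ties} and DARE \cite{dare} are all schemes with $B=O(d)$. RegMean \cite{jin} releases a full input Gram matrix and lies beyond the threshold. The analyses in \cite{source,lu,li} bound the error of specified operators, and \cite{cao} derives a distortion bound under a mode connectivity assumption. The penalty goes back to elastic weight consolidation \cite{kirkpatrick}, and curvature penalties were brought to merging in \cite{porrello,source}. Formula \eqref{eq:merge} has the form of the Bayesian committee machine \cite{tresp} and of the rule in \cite{daheim}. Averaging a covariance before inverting it is the moment matching of expectation consistent inference \cite{opper}.

In distributed statistics, Dobriban and Sheng \cite{dobriban} compute the exact risk of optimally weighted averages of ridge estimators, and Rosenblatt and Nadler \cite{rosenblatt} study averaged M-estimators. These works analyze averaging rules and give no converse for other schemes. The communication lower bounds of \cite{zhang,barnes} cover arbitrary schemes, but for regular models they reduce to the centralized rate once each machine sends on the order of $d$ bits. We share with \cite{barnes} the use of the conditional mean of the score. At the scale $d^2$, Arjevani and Shamir \cite{arjevani} prove a worst-case one-round bound for quadratics, and Dagan, Kur and Shamir \cite{dagan} prove a bound for approximate null vectors of random subspaces. Both hold up to constant factors. Closest in spirit is \cite{celentano}, which finds the exact Bayes error attainable by first-order methods on Gaussian designs. It restricts the form of the algorithm, whereas we restrict only the length of the messages.

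The entropy inequality we use is of the type proved by Carlen, Lieb and Loss \cite{carlen} and extended to the orthogonal group in \cite{barthe}. Taming a posterior by a weak Gaussian observation is an idea from stochastic localization \cite{elalaoui}.

\section{Conclusion}

In the model studied here, the search for better one-shot merges ends at an explicit formula. One fine-tunes with the base-curvature penalty and combines the task vectors by \eqref{eq:merge}. The remaining gap to joint training is caused by missing information, and no subquadratic statistic narrows it.

These conclusions have limits. The prior is Gaussian with known precision, and the inputs are elliptical. The optimal operator uses the spectral bins of the population covariances; when these are unknown, a curvature statistic may help by estimating them. We keep $p$ fixed, so layers with $p$ comparable to $d$, whose Gram matrix is no larger than the layer, are not covered. For non-convex losses the guarantee holds on average over pre-training, and the posterior mean may be hard to compute. We report no experiments.

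\appendix
\section{Proofs}

We write $\theta$ for $\ts$, so that $Z=\theta-\theta_0$. By conditioning on its randomness, we may assume that a scheme is deterministic.

\subsection{Two preliminary lemmas}

A random $x\in\R^{d\times p}$ has \emph{proxy} $\sigma^2$ if $\E e^{\ip vx}\le e^{\sigma^2\norm v^2/2}$ for all $v$. This implies $\E\ip vx^2\le\sigma^2\norm v^2$.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(a)] If $x$ has proxy $\sigma^2$ and $P$ is a fixed projection of rank $n$, then $\E(\norm{Px}^2-2\sigma^2pn)_+\le4\sigma^2$. Hence $\E[\xi\norm{Px}^2]\le2\sigma^2pn\,\E\xi+4\sigma^2$ for every random variable $\xi\in[0,1]$.
\item[(b)] For every $\sigma$-field $\mathcal F$, the matrix $Z-\E[Z\mid\mathcal F]$ has proxy $4$.
\item[(c)] Under a density proportional to $e^{-V}$, with finite moments and $\op{\nabla^2V}\le\Lambda'$, the gradient $\nabla V$ has proxy $\Lambda'$. For every affine vector field $F$ we have $\E\ip F{\nabla V}=\dv F$ and
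\[
\E\bigl(\ip F{\nabla V}-\dv F\bigr)^2=\E\ip F{\nabla^2V\,F}+\tr\bigl((\nabla F)^2\bigr).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Integrating the definition over $v=Pg/\sqrt{2\sigma^2}$, with $g$ standard Gaussian, gives $\E e^{\norm{Px}^2/(4\sigma^2)}\le2^{pn/2}$. Now use $t_+\le e^t$.

(b) By the Cauchy--Schwarz and Jensen inequalities, the moment generating function at $v$ is at most $\E e^{2\ip vZ}$.

(c) Exponentiate and integrate $\ip v{\nabla V(\theta)}-V(\theta)\le-V(\theta-v)+\Lambda'\norm v^2/2$. Next put $f=\ip F{\nabla V}-\dv F$. Integration by parts gives $\E f=0$ and
\[\E f^2=\E\ip F{\nabla f}=\E\ip F{\nabla^2V\,F}+\E\ip{(\nabla F)F}{\nabla V}.\]
The last term equals $\dv((\nabla F)F)=\tr((\nabla F)^2)$.
\end{proof}

The next lemma is an entropy form of an inequality in \cite{barthe}. We include its semigroup proof.

\begin{lemma}[Information about a rotation]\label{lem:BL}
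Let $W$ be Haar distributed on $O(m)$, and let $M$ be a function of $W$ with at most $2^B$ values. For a proper subspace $S$, let $i(S)$ be the mutual information, in nats, between $M$ and the restriction $W|_S$. For every random proper subspace $S$ and integrable weight $w\ge0$,
\[
\E[w\,i(S)]\le2B\,\op{\E[wP_S]}.
\]
\end{lemma}

\begin{proof}
For a density $f$ on $O(m)$ put $\Ent f=\int f\log f$ and $f^S(W)=\int f(WH)\,dH$, where $H$ is Haar on the subgroup $O(S^\perp)$ fixing $S$ pointwise. Thus $f^S$ is the conditional expectation of $f$ given $W|_S$. It suffices to prove
\begin{equation}\label{eq:BL}
\E[w\Ent f^S]\le2\op{\E[wP_S]}\Ent f
\end{equation}
for bounded $f$. Indeed, we then average over the conditional densities of $W$ given $M$, whose mean entropy is at most $B\log2$. By mixing $f$ with the constant $1$ and passing to the limit, we may assume it is bounded away from zero.

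Let $\nabla f(W)$ be the skew-symmetric matrix with $\ip{\nabla f(W)}A=\frac{d}{dt}f(We^{tA})|_{t=0}$ for skew-symmetric $A$, and let $\mathcal I(f)=\int\norm{\nabla f}^2/f$. For smooth $f$,
\[\nabla f^S(W)=\int H\,\nabla f(WH)\,H^\top dH.\]
Since $f^S$ is invariant under $O(S^\perp)$, this matrix has a zero $S^\perp\times S^\perp$ block. Skew-symmetry then gives $\norm{\nabla f^S}^2\le2\norm{\nabla f^SP_S}^2$. Using $H^\top P_S=P_S$ and the Cauchy--Schwarz inequality, we get $\mathcal I(f^S)\le2\int\norm{\nabla f\,P_S}^2/f$. Therefore
\[\E[w\,\mathcal I(f^S)]\le2\op{\E[wP_S]}\,\mathcal I(f).\]

Apply this along the heat flow $f_t$ of the bi-invariant metric, which commutes with $f\mapsto f^S$ and satisfies $\frac d{dt}\Ent f_t=-\mathcal I(f_t)$. The limit of $f_t$ is constant on each of the two components of $O(m)$. As $O(S^\perp)$ meets both components, $f_t^S\to1$. Hence $\int_0^\infty\mathcal I(f_t^S)\,dt=\Ent f^S$, while $\int_0^\infty\mathcal I(f_t)\,dt\le\Ent f$. This proves \eqref{eq:BL}.
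\end{proof}

\subsection{The residual of one task}

In this subsection $\gamma=0$ and we omit the index $k$. Write $u=\theta-\hat\theta$, $s=\nabla J(\theta)$ and $r=s-\sum_jP_juC_j^{-1}$.

\begin{lemma}[The residual cannot be predicted]\label{lem:key}
For each $B$ there is a random variable $Y$, generated from $D$ and independent randomness, that determines $\tau$ and satisfies
\[
\Lt{\E[r\mid\theta,Y,M]}^2\lesssim\delta(B)
\]
for every $B$-bit function $M$ of $D$.
\end{lemma}

\begin{proof}
\emph{Step 1: a hidden rotation.} Consider the group of orthogonal $U$ that commute with every $P_j$ and satisfy $U\theta_0=\theta_0$. It acts by $(\theta,X,y)\mapsto(U\theta,XU^\top,y)$, and by Assumptions~\ref{ass:prior}--\ref{ass:data} it preserves the joint law. Draw $U$ from its Haar measure, independently, and set $(\theta^\circ,D^\circ)=U^{-1}(\theta,D)$. This pair has the law of $(\theta,D)$ and is independent of $U$. Mark quantities computed from it by $\circ$. The action preserves $J$, so $\tau=U\tau^\circ$, $C_j=C_j^\circ$ and $r=Ur^\circ$.

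Put $q_j=\min\{d_j,1+\lfloor B/d_j\rfloor\}$. We choose a subspace $F_j$ of bin $j$ as a function of $D^\circ$. If $d_j\le2(q_j+3p)$, it is the whole bin. Otherwise it is spanned by the columns of $P_j\theta_0$ and $P_j\tau^\circ$ and by the top $q_j$ eigenvectors of $P_jR^\circ P_j$. In both cases $\dim F_j\lesssim q_j$. Let $Y$ consist of $D^\circ$ and the restriction of $U$ to $\bigoplus_jF_j$. Then $Y$ determines $\tau$.

Given $Y$, write $U=U_1W$, where $U_1$ is a function of $Y$ and $W=(W_j)_j$ consists of independent Haar orthogonal maps of the complements of the $F_j$ in their bins. Given $Y$, the variable $\theta^\circ$ is independent of $W$ and has its posterior law given $D^\circ$, while $M$ is a function of $W$.

Fix a bin. Write $P,n,q,F$ for $P_j,d_j,q_j,F_j$, and put $Q=P-P_F$ and $m=\tr Q$. It suffices to show that
\begin{equation}\label{eq:onebin}
\Lt{\E[UPr^\circ\mid\theta,Y,M]}^2\lesssim\kappa(q).
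\end{equation}
From now on we omit the mark $\circ$ on $Z,\tau,u,s,r$ and $R$.

\emph{Step 2: the revealed directions.} We have $\E\norm{P_Fu}^2=\E\tr(P_FR)\lesssim\kappa(q)$. Lemma~\ref{lem:basic}(c), applied given $D^\circ$, yields $\E\norm{P_Fs}^2\lesssim q$. Hence $\Lt{P_Fr}^2\lesssim\kappa(q)$. This proves \eqref{eq:onebin} if $F$ is the whole bin. In the other case $m-p\ge n/2$ and $q\ge B/n$.

\emph{Step 3: two Gram matrices.} Put $a=Qu=QZ$ and $b=Qs$, and define
\[
\tilde C=I-\frac{\tau^\top P\tau}n,\qquad
E_0=\frac{Z^\top PZ}n-I,\qquad
E_1=\frac{a^\top a}n-\tilde C,\qquad
E_2=\frac{a^\top b}n-I.
\]
Since $Z$ is standard Gaussian, $\E\norm{E_0}^2\lesssim1/n$. The identities $Z^\top PZ=a^\top a+Z^\top P_FZ$ and $P\tau=P_FZ-P_Fu$ give
\[
\norm{E_1}\le\norm{E_0}+\frac{2\norm{PZ}\norm{P_Fu}+\norm{P_Fu}^2}{n}.
\]
It follows that $\min\{1,\norm{E_1}^2\}\lesssim\norm{E_0}^2+\norm{P_Fu}^2/n$. Indeed, either the right side is at least $1$, or $\norm{PZ}^2\le2pn$ and $\norm{P_Fu}^2\le n$.

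Next apply Lemma~\ref{lem:basic}(c), given $D^\circ$, to the affine field whose $l$-th column is the $i$-th column of $Qu$ and whose other columns vanish. Its divergence and the trace of its squared Jacobian both equal $m$ if $i=l$, and $0$ otherwise. As $\E\norm{Qu}^2\le pn$, we obtain $\E\norm{a^\top b-mI}^2\lesssim n$. Since $n-m\lesssim q\le n$, this gives $\E\norm{E_2}^2\lesssim q/n$. Altogether, $\xi=\min\{1,\norm{E_1}^2+\norm{E_2}^2\}$ satisfies
\begin{equation}\label{eq:xi}
n\,\E\xi\lesssim\kappa(q).
\end{equation}

\emph{Step 4: the part parallel to $a$.} Let $\good$ be the event that $\norm{E_1}\le c_0$, $\norm{E_2}\le c_0$ and $\norm b^2\le4\Lambda pn$. By \eqref{eq:xi}, Lemma~\ref{lem:basic}(a) and Markov's inequality, $n\Prob(\good^c)\lesssim\kappa(q)$. Since $\norm{Qr}\lesssim\norm{Ps}+\norm{Pu}$, Lemma~\ref{lem:basic} gives $\Lt{1_{\good^c}Qr}^2\lesssim\kappa(q)$.

On $\good$, every unit $x\in\R^p$ satisfies $n/2\le x^\top a^\top bx\le2\sqrt{\Lambda pn}\,\norm{ax}$. Hence
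\begin{equation}\label{eq:agram}
2c_0I\preceq a^\top a/n\preceq2I.
\end{equation}
In particular $\tilde C\succeq c_0I$, so $C_j=\tilde C$. Let $P_a$ be the projection onto the column span of $a$. On $\good$,
\[
Qr=(b-P_ab)+a\bigl[(\tilde C+E_1)^{-1}(I+E_2)-\tilde C^{-1}\bigr],
\]
and the second term has squared norm $\lesssim n\xi$. Conditional expectation is a contraction in $L^2$. So, by \eqref{eq:xi}, it remains only to treat $1_\good U(b-P_ab)$.

\emph{Step 5: the part orthogonal to $a$.} Let $b_l$ be a column of $b$, and put $z=b_l-P_ab_l$ and $S=\operatorname{span}(a,z)$. Since $Q\theta^\circ=a$, the $\sigma$-field
\[\mathcal H=\sigma\bigl(Y,\ (W_i)_{i\ne j},\ \theta^\circ,\ W_ja,\ M\bigr)\]
contains $\sigma(\theta,Y,M)$. It therefore suffices to bound $\Lt{1_\good\E[W_jz\mid\mathcal H]}^2$.

Fix $Y$ and $(W_i)_{i\ne j}$, so that $M$ is a function of $W_j$. Fix also a value of $\theta^\circ$ for which $\good$ holds. Given $W_ja$, the vector $W_jz$ is uniform on a centered sphere of radius $\norm z$ in a space of dimension $m-p$, and so has proxy $\norm z^2/(m-p)$. By the variational formula for relative entropy, a change of measure of relative entropy $t$ moves the mean of a vector with proxy $\sigma^2$ by at most $\sqrt{2\sigma^2t}$. Thus, by the chain rule for mutual information,
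\[
\E_{W_j}\norm{\E[W_jz\mid W_ja,M]}^2\le\frac{2\norm z^2}{m-p}\,I(W_jz;M\mid W_ja)\le\frac{4\norm z^2}{n}\,i(S).
\]
Now average over $\theta^\circ$, using Lemma~\ref{lem:BL} with $w=1_\good\norm z^2$. The subspace $S$ is proper because $\dim S\le p+1<m$. We have $zz^\top\preceq2b_lb_l^\top+2\norm{b}^2P_a$, and on $\good$ we have $P_a\preceq aa^\top/(2c_0n)$ by \eqref{eq:agram}. Hence
\[
wP_S=1_\good\bigl(\norm z^2P_a+zz^\top\bigr)\preceq C\bigl(aa^\top+b_lb_l^\top\bigr).
\]
Here $\E[b_lb_l^\top\mid D^\circ]\preceq\Lambda I$. By the choice of $F$, the matrix $\E[aa^\top\mid D^\circ]=QRQ$ has operator norm at most $\sigma_q(R)\le q^{-1}\sum_{i\le q}\sigma_i(R)$. Taking the remaining expectations gives
\[
\Lt{1_\good\E[W_jz\mid\mathcal H]}^2\lesssim\frac Bn\cdot\frac{\kappa(q)}q\le\kappa(q).
\]
Summing over the $p$ columns proves \eqref{eq:onebin}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:blocks}}

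We use the following consequence of the logarithmic Sobolev and Talagrand inequalities \cite{otto}. If $\nu$ has density proportional to $e^{-V}$ with $\nabla^2V\succeq I$, then every density $\pi$ with finite second moment and finite Fisher information satisfies
\begin{equation}\label{eq:WI}
\mathsf W_2^2(\pi,\nu)\le\E_\pi\norm{\nabla\log\pi+\nabla V}^2,
\end{equation}
where $\mathsf W_2$ is the quadratic Wasserstein distance.

\begin{lemma}[Combining the tasks]\label{lem:fusion}
Let $\Xi_1,\dots,\Xi_K$ be conditionally independent given $\theta$. Suppose the posterior given $\Xi_k$ is proportional to $e^{-V_k}$, where $V_k$ has uniformly bounded Hessian. Let $N_k$ be a function of $\Xi_k$ that determines $\tau_k=\E[Z\mid\Xi_k]$. Form $\A_k$, $\A$ and $\tb$ from these $\tau_k$ by \eqref{eq:precision}--\eqref{eq:merge}, and put
\[r_k=\nabla V_k(\theta)-\A_k(Z-\tau_k),\qquad \bar r_k=\E[r_k\mid\theta,N_k].\]
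Then there is a standard Gaussian $g$, independent of $N=(N_1,\dots,N_K)$, with
$\Lt{\theta-\tb-\A^{-1/2}g}\le\Lt{\sum_k\bar r_k}$.
\end{lemma}

\begin{proof}
The posterior given all the $\Xi_k$ has potential $V=\sum_kV_k-\frac{K-1}2\norm Z^2$. By \eqref{eq:merge},
\[\nabla V(\theta)=\A(\theta-\tb)+\sum_kr_k.\]
The density $\pi$ of $\theta$ given $N$ is a mixture of these posteriors. As $\nabla V(\theta)$ is square integrable, the weak gradient of $\pi$ is the mixture of their gradients, so $-\nabla\log\pi(\theta)=\E[\nabla V(\theta)\mid\theta,N]$. Conditional independence gives $\E[r_k\mid\theta,N]=\bar r_k$, and $\A$ and $\tb$ are functions of $N$. Hence
\[
-\nabla\log\pi(\theta)=\A(\theta-\tb)+\sum_k\bar r_k .
\]
Apply \eqref{eq:WI} with $\nu$ the Gaussian of mean $\tb$ and precision $\A\succeq I$, and couple $\pi$ with $\nu$ optimally given $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blocks}]
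Take $\Xi_k=(D_k,Y_k)$ and $N_k=(Y_k,M_k)$, with the $Y_k$ of Lemma~\ref{lem:key} generated independently. The $\bar r_k$ are conditionally independent given $\theta$, so
\[
\Bigl\lVert\sum_k\bar r_k\Bigr\rVert_{L^2}^2\le\sum_k\Lt{\bar r_k}^2+K\sum_k\Lt{\E[r_k\mid\theta]}^2 .
\]
Lemma~\ref{lem:key} gives $\Lt{\bar r_k}^2\lesssim\delta_k(B)$. The same lemma with $B=0$ gives $\Lt{\E[r_k\mid\theta]}^2\lesssim\delta_k(0)$. Lemma~\ref{lem:fusion} now yields the coupling.

For any function $v$ of $N$, independence of $g$ gives
\begin{equation}\label{eq:pyth}
\Lt{v-\Phi(\tb+\A^{-1/2}g)}^2=\Lt{v-\Phi\tb}^2+\E\tr(\Phi\A^{-1}\Phi^\top),
\end{equation}
and the triangle inequality bounds $\Delta(B)$. For a convex loss the posterior covariance is at most $I$, by the Brascamp--Lieb variance inequality \cite{brascamp}. Then $R_k\preceq pI$ and $\kappa_k(q)\lesssim q$, so a single bin gives $\delta_k(B)\lesssim1+B/d$.

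For Remark~\ref{rem:validation}, conditioning on the extra dataset adds $\nabla\loss_0$ to $-\nabla\log\pi$ and leaves the $\bar r_k$ unchanged. Inequality \eqref{eq:WI} still applies because $\loss_0$ is convex. The $Y_k$ can then be averaged out by convexity of $\mathsf W_2^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general} and Proposition~\ref{prop:sensitivity}}

We use the following identity \cite{payaro}. For a random vector $x$ with finite fourth moment, any side information $D$, and $x_t=\sqrt t\,x+g$ with independent standard Gaussian $g$,
\begin{equation}\label{eq:mmse}
-\frac d{dt}\Lt{x-\E[x\mid D,x_t]}^2=\E\norm{\Cov(x\mid D,x_t)}^2 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:sensitivity}]
In (a) the covariance in \eqref{eq:mmse} is at most $I$, so the right side is at most $dp$. In (b) the conditional prior has precision $1+t\le2$. Hence
\[\E\,\omega^{(t)}_k(\gamma)\le\frac2d\bigl(\mathrm{mmse}_k(t)-\mathrm{mmse}_k(t+2\gamma)\bigr).\]
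Integrate over $t$ and use $0\le\mathrm{mmse}_k\le dp$.
\end{proof}

Write $\A_k[\tau]$ for the operator \eqref{eq:precision} formed from $\tau$, and $\nu_k\lesssim(1+\log\chi)/\gamma$ for the number of bins of task $k$.

\begin{lemma}[Stability]\label{lem:stable}
We have $\norm{\A_k[\tau]-\A_k[\tau']}\lesssim\norm{\tau-\tau'}$. If $x$ has proxy $4$, then, whatever its dependence on $\tau$ and $\tau'$,
\[\Lt{(\A_k[\tau]-\A_k[\tau'])x}^2\lesssim\Lt{\tau-\tau'}^2+\nu_k.\]
\end{lemma}

\begin{proof}
The even function $\psi(t)=1/\max\{1-t^2,c_0\}$ is Lipschitz, and hence Lipschitz on symmetric matrices in the Frobenius norm. Apply it to $\bigl(\begin{smallmatrix}0&z\\z^\top&0\end{smallmatrix}\bigr)$ with $z=P_{kj}\tau/\sqrt{d_{kj}}$. The lower diagonal block of the result is $C_{kj}^{-1}$. So the squared change in $C_{kj}^{-1}$ is $\lesssim\min\{1,\norm{P_{kj}(\tau-\tau')}^2/d_{kj}\}$. Multiply by $d_{kj}$ and sum for the first claim. Apply Lemma~\ref{lem:basic}(a) in each bin for the second.
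\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\eta$ be the bracket in \eqref{eq:general}, and note that $\nu_k\lesssim d\eta$. We give each task a weak extra observation that restores exact symmetry inside its bins. In Steps 1 and 2 we mostly omit $k$.

\emph{Step 1: the extra observation.} Let $\tilde\Sigma$ be $\Sigma$ with each positive eigenvalue rounded down to the end of its interval. Write $\Sigma=T_0^2\tilde\Sigma$, where $T_0\succ0$ is a function of $\Sigma$ and $I\preceq T_0^2\preceq(1+\gamma)I$. For $t\in[0,\gamma]$ put $T=\sqrt{1+t}\,T_0$, so that $0\preceq T^2-I\preceq3\gamma I$. Let
\[w=(T^2-I)^{1/2}Z+g_w,\]
with fresh standard Gaussian noise for each task.

Given $w$, the matrix $\varphi=T\theta$ is Gaussian with identity covariance, and $X\theta=G(\tilde\Sigma/(1+t))^{1/2}\varphi$. Thus $(\varphi,D)$ satisfies Assumptions~\ref{ass:prior}--\ref{ass:smooth} conditionally on $w$, with the same $\Lambda$, and the eigenspaces of its input covariance are exactly the bins.

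Raising $t$ from $0$ is equivalent to observing $\sqrt t\,T_0\theta$ in further standard noise. At $t=0$ the mean squared error of $T_0\theta$ is at most $dp$. By \eqref{eq:mmse} we can therefore fix $t\in[0,\gamma]$ with $\E\norm{\Cov(\varphi\mid D,w)}^2\lesssim d/\gamma$. The matrix $R$ of the conditional model is a sum of $p$ diagonal blocks of this covariance. So its $\kappa(q)$, averaged over $w$, is $\lesssim\sqrt{qd/\gamma}$ for $q\le d$. Every $q_j$ is at most $1+\sqrt B=\beta d$. Hence its $\delta(B)$, averaged over $w$, is $\lesssim\nu d\sqrt{\beta/\gamma}\lesssim d\eta$.

\emph{Step 2: back to the original coordinates.} Put $\tau'=\E[Z\mid D,w]$ and $u'=Z-\tau'$. Let $s'$ be the gradient at $\theta$ of the potential of the posterior given $(D,w)$; it has proxy $\Lambda+3$. The conditional model has task vector $\tau^\varphi=T(\tau'-\E[Z\mid w])$ and residual
\[r^\varphi=T^{-1}s'-\A_k[\tau^\varphi]\,Tu'.\]
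Lemma~\ref{lem:key}, applied given $w$, provides $Y$ such that $N=(w,Y,M)$ determines $\tau'$ and $\Lt{\E[r^\varphi\mid\theta,N]}^2\lesssim d\eta$.

Let $r'=s'-\A_k[\tau']u'$. We have $\op{T-I}\lesssim\gamma$ and $\Lt{\E[Z\mid w]}^2\lesssim\gamma d$, so $\Lt{\tau^\varphi-\tau'}^2\lesssim\gamma d$. Lemma~\ref{lem:stable} then gives $\Lt{r'-r^\varphi}^2\lesssim\gamma d+\nu\lesssim d\eta$. Hence $\Lt{\E[r'\mid\theta,N]}^2\lesssim d\eta$.

\emph{Step 3: combining the tasks.} Mark objects formed from the $\tau_k'$ by a prime. Lemma~\ref{lem:fusion}, with $\Xi_k=(D_k,w_k,Y_k)$, gives
\[
\theta=\tb'+(\A')^{-1/2}g+\mathrm{err},\qquad\Lt{\mathrm{err}}\lesssim K\sqrt{d\eta},
\]
with $g$ independent of the messages and the $\tau'_k$. By \eqref{eq:pyth}, the primed version of \eqref{eq:defect} is $\lesssim K\sqrt{d\eta}$ for every $B$-bit scheme and for $v=\Phi\tb'$.

\emph{Step 4: removing the primes.} The observation $w_k$ can be simulated from $\sqrt{3\gamma}\,\theta$ plus standard noise. Hence $\Lt{\tau_k-\tau_k'}^2\le d\,\omega_k(3\gamma)\le d\eta$. From \eqref{eq:merge},
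\[
\A(\tb-\tb')=\sum_k\Bigl[\A_k(\tau_k-\tau_k')+(\A_k-\A_k')(\theta_0+\tau_k'-\tb')\Bigr].
\]
Here $\theta_0+\tau_k'-\tb'=-u_k'+(\A')^{-1/2}g+\mathrm{err}$. The first two terms have proxy $4$, so Lemma~\ref{lem:stable} applies to them. For the third we use $\op{\A_k-\A'_k}\lesssim1$. As $\A\succeq I$, we obtain $\Lt{\tb-\tb'}\lesssim K^2\sqrt{d\eta}$.

Finally, $t\mapsto t^{-1/2}$ is $1$-Lipschitz on $[1,\infty)$, so
\[\Lt{\A^{-1/2}-(\A')^{-1/2}}\le\Lt{\A-\A'}\lesssim K\sqrt{d\eta}.\]
The floor equals $\Lt{\Phi\A^{-1/2}}^2$. By the triangle inequality, removing the primes changes \eqref{eq:defect} by $\lesssim K^2\sqrt{d\eta}$. This proves \eqref{eq:general}.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:harmonic} and~\ref{thm:threshold}}

\begin{proof}[Proof of Theorem~\ref{thm:harmonic}]
There is one bin, so $\A_k=I/e_k$ and $\A=I/\bar e$. Formula \eqref{eq:harmonic} and the two risk bounds follow from Theorem~\ref{thm:blocks} with $\Phi=I$.

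For the first claim, expand $\norm Z^2=\norm{\tau_k}^2+2\ip{\tau_k}{u_k}+\norm{u_k}^2$. The left side has mean $d$ and variance $2d$. Also $\E\ip{\tau_k}{u_k}^2\le\E\norm{\tau_k}^2\le d$, because $R_k\preceq I$. So $1-\norm{\tau_k}^2/d$ is within $4/\sqrt d$ in $L^2$ of $\norm{u_k}^2/d$, and hence also of $\tr R_k/d$. Lemma~\ref{lem:basic}(c) gives
\[d=\E[\ip{u_k}{s_k}\mid D_k]\le(\Lambda d\tr R_k)^{1/2},\]
so $\tr R_k/d\ge1/\Lambda>c_0$. The maximum with $c_0$ therefore changes $1-\norm{\tau_k}^2/d$ by at most $4/\sqrt d$ in $L^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Let $\bar a=K^{-1}\sum_ka_k$, so that $\ip{a_k}{\bar a}=\norm{\bar a}^2=b/K$. Take $p=K$ and $\theta_0=(K/b)v_0\bar a^\top$. Then $v_k^\star=\theta a_k$ and $\tau_k=t_ka_k^\top$, and Theorem~\ref{thm:blocks} applies. The variables $\norm{t_k}^2/d$ are bounded in $L^2$, so their convergence holds in mean. By the previous proof, $e\ge1/\Lambda>c_0$.

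Thus $\A_k$ acts by right multiplication with a matrix that converges in probability to $I+(1/e-1)a_ka_k^\top$. Since $\sum_ka_ka_k^\top\bar a=b\bar a$, the limit of $\A$ has $\bar a$ as an eigenvector, with eigenvalue $(e+b(1-e))/e$. For $\Phi\theta=\theta\bar a$ we conclude that
\[
\Bigl\lVert\Phi\tb-v_0-\lambda\sum_kt_k\Bigr\rVert_{L^2}^2=o(d),
\qquad
\frac1d\,\E\tr(\Phi\A^{-1}\Phi^\top)\to\lambda e .
\]
For every output $v$,
\[
\frac1K\sum_k\Lt{v-v_k^\star}^2=\Lt{v-\theta\bar a}^2+d\Bigl(1-\frac bK\Bigr).
\]
By Theorem~\ref{thm:blocks}, when $B=o(d^2)$ this average, divided by $d$, has lower limit at least $\lambda e+1-b/K=e^\star$. Task arithmetic with coefficient $\lambda$ attains this value, and by symmetry it has the same error on every task.

Finally, $e^\star\le e$ is equivalent to $\lambda b\ge1$, that is, to $Ke(b-1)\ge b(K-b)$. Substitute $b-1=(K-1)\rho$ and $K-b=(K-1)(1-\rho)$.
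\end{proof}

\subsection{Proof of Proposition~\ref{prop:isotropic} and the worked example}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:isotropic}]
Work in the original coordinates, with $p=1$ and $\theta_0=0$. Let $S$ have dimension $d/4$ and let $S_0^{-1}=P_S+h^{-1}P_{S^\perp}$, where $h\ge1$. Let $X_k/\sqrt h$ consist of $d/2$ uniformly random orthonormal rows, with row projection $P_k$, and let the noise have unit variance. The assumptions hold with $\Lambda=1+h$.

With probability tending to one, the restriction of $X_1$ to $S$ has least singular value at least an absolute constant times $\sqrt h$. Indeed, it has the law of $\sqrt h\,G'(G^\top G)^{-1/2}$, where $G$ is a $d\times d/4$ Gaussian matrix and $G'$ is its top half. Use least squares over $S$ on this event, and the estimate $0$ otherwise. This has mean squared error $O(d/h)+o(d)$, with an absolute implied constant. The posterior mean $\hat\theta_1$ is at least as accurate. By Corollary~\ref{cor:training}(b) and Theorem~\ref{thm:blocks}, so is $\tb$, up to $o(d)$. Now take $h$ large.

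An isotropic penalty of strength $\mu$ returns $X_k^\top y_k/(h+\mu)$. This is a fixed multiple of
\[z_k=x_k+(2P_k-I)x_k,\qquad x_k=\theta+g_k/\sqrt h,\]
with independent standard Gaussian $g_k$. The joint law of $(\theta,z_1,\dots,z_K)$ is invariant under orthogonal maps of $S$. Hence $\E[P_S\theta\mid z_1,\dots,z_K]$ lies in the span of the $P_Sz_k$.

Given $x_k$, the vector $(2P_k-I)x_k$ has norm $\norm{x_k}$, its inner product with $x_k$ is $o(d)$ in probability, and its law is invariant under rotations fixing $x_k$. So the Gram matrix of $P_S\theta,P_S(z_1-\theta),\dots,P_S(z_K-\theta)$, divided by $d/4$, converges in probability to $\operatorname{diag}(1,\sigma^2,\dots,\sigma^2)$, where $\sigma^2=1/h+\lim\norm{x_k}^2/d\ge1/4$. The squared distance of $P_S\theta$ from the span, divided by $d/4$, therefore tends to $\sigma^2/(\sigma^2+K)\ge1/(1+4K)$. Fatou's lemma completes the proof.
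\end{proof}

\begin{proof}[Computation for Section~\ref{sec:example}]
Here $\norm{\tau_k}^2$ is $h/(1+h)$ times a chi-squared variable with $d/2$ degrees of freedom. So $e_k\to e=(2+h)/(2+2h)$, and \eqref{eq:harmonic} gives $\bar e\to e/(2-e)=(2+h)/(2+3h)$. Since $\E[\tau_k\mid Z]=(1-e)Z$, task arithmetic with coefficient $\lambda$ has error $(1-2\lambda(1-e))^2+2\lambda^2e(1-e)$. This gives the values $3/8$ and $1/3$.

Joint training has error $d^{-1}\E\tr(I+h(P_1+P_2))^{-1}$. The spectrum of $P_1+P_2$ converges to the arcsine law on $[0,2]$ \cite{voiculescu}, so the limit is
\[\frac1\pi\int_0^\pi\frac{d\phi}{1+h+h\cos\phi}=(1+2h)^{-1/2}.\]

The jointly trained model is $\theta_0+(I+hP_1+hP_2)^{-1}\sum_k(I+hP_k)\tau_k$. By the volume bound for nets, $O(d^2\log(2/\varepsilon))$ bits specify a projection within $\varepsilon$ of $P_k$ in operator norm. They also specify $\tau_k$ to accuracy $\varepsilon\sqrt d$ whenever $\norm{\tau_k}\le2\sqrt d$, which fails with exponentially small probability; in that case the task sends $0$. Substituting these approximations changes the model by $O(\varepsilon\sqrt d)+o(1)$ in $L^2$, with a constant depending on $h$.
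\end{proof}

\end{document}
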